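# Modal Regression at Zero Bandwidth: How Overfitting Finds the Conditional Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Fan, and Suykens showed that maximum correntropy regression learns the conditional mode when its bandwidth tends to zero slowly enough. We ask what it learns when the bandwidth is zero. The estimator is then a hypothesis whose graph passes exactly through the largest number of observations, and all hypotheses have the same population risk. We prove that it nevertheless converges to the conditional mode over Hölder balls in wavelet norm, for every smoothness $s$ and dimension $d$. With $p=d/s$, its squared error is $O(n^{-2/(5+p+4/p)})$, against the minimax rate $n^{-2/(5+p)}$. The hypothesis space supplies its own bandwidth $n^{-1/(1+p)}$, so that every bandwidth rule tending to zero is consistent. A lower bound determines the exponent within a factor less than two and shows that smoother hypothesis spaces can learn more slowly. Over a Sobolev reproducing kernel Hilbert ball with the same capacity exponent, the estimator is inconsistent for every nonzero target, although its limiting error vanishes as the radius grows.

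## 1. Introduction

Consider independent observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from the model
$$Y=f^\star(X)+\epsilon,$$
where $X$ takes values in $\mathcal X=[0,1]^d$ and the conditional density of $\epsilon$ has its global maximum at zero. The noise may be skewed, heavy-tailed and heterogeneous. Modal regression seeks the conditional mode function $f^\star$.

Feng, Fan, and Suykens (2020) measure the quality of a hypothesis by $\mathcal R(f)=\mathbb E\,p_{Y|X}(f(X)\mid X)$, which $f^\star$ maximizes. They study the estimator
$$f_{\mathbf z,\sigma}\in\arg\max_{f\in\mathcal H}\sum_{i=1}^n\phi\Big(\frac{y_i-f(x_i)}{\sigma}\Big),\tag{1.1}$$
where $\mathcal H\subset C(\mathcal X)$ is compact. For Gaussian $\phi$ this is maximum correntropy regression, and they describe its passage from the conditional mean to the conditional mode as $\sigma$ decreases. This paper concerns the endpoint of that passage.

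### 1.1 Modal Regression at Zero Bandwidth

Fix the sample and let $\sigma\downarrow0$. Whatever the kernel, (1.1) becomes
$$f_{\mathbf z,0}\in\arg\max_{f\in\mathcal H}\#\{i:y_i=f(x_i)\}.\tag{1.2}$$
This is empirical risk minimization with the loss $\mathbf 1\{y\ne f(x)\}$, whose expectation is one for every $f$. Any success on the sample is therefore overfitting. If $\mathcal H$ consists of constants, every response in its range solves (1.2), and nothing is learned.

An infinite-dimensional space behaves differently. It can overfit more points where the data are denser, so the amount of overfitting available near a graph measures the density along that graph. The question is whether this indirect signal locates the mode, and how fast.

### 1.2 Historical Notes

Kernel estimation of a mode goes back to Parzen (1962). In regression, the criterion (1.1) was developed by Lee (1989), Kemp and Santos Silva (2012), and Yao and Li (2014). For classes with entropy exponent $p<2$, the bounds of Feng, Fan, and Suykens give consistency when $\sigma=n^\theta$ with $-2/(2+3p)<\theta<0$, and the rate $n^{-4/(10+3p)}$ for a tuned bandwidth. Later treatments include Feng (2020) and Gong et al. (2021). These analyses compare the criterion with its expectation, and their error bounds diverge as $\sigma\downarrow0$.

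The optimal value in (1.2) has been studied in probability. Arias-Castro et al. (2005) and Berger and Torri (2021) find its order of growth for uniformly scattered points and various classes of curves. For increasing curves and a nonuniform density, Deuschel and Zeitouni (1995) identify the limiting curves. They maximize $\int\sqrt{p_{X,Y}(x,f(x))f'(x)}\,dx$ and are in general not conditional modes. We know of no published estimation rate for (1.2) as a modal regression estimator.

Several of our tools are borrowed. Sprinkling extra points is a standard device of percolation theory, and our strict monotonicity estimates are in the spirit of van den Berg and Kesten (1993). Invariance under vertical shifts is central to the study of random minimal surfaces (Dembin et al., 2024). The lower bound combines Assouad's method (Tsybakov, 2009) with the leave-one-out argument familiar from support vector machines.

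### 1.3 Objectives and Contributions

We study (1.1) on the whole range $0\le\sigma\le1$.

- Over a Hölder ball, we prove one error bound that holds simultaneously for all these bandwidths. Its stochastic term depends on $\max\{\sigma,n^{-1/(1+p)}\}$ and so stays small at $\sigma=0$ (Theorem 6 and Corollary 7).
- We prove a lower bound for the estimator. At $\sigma=0$ its exponent is within a factor less than two of the upper bound, and the ratio tends to one as $p\to\infty$ (Theorem 8).
- Over a Sobolev Hilbert ball, we prove that (1.2) is consistent if and only if $f^\star=0$ (Theorem 10). The capacity exponent therefore does not decide consistency at zero bandwidth.

| notation | meaning |
|---|---|
| $\pi$, $p_x$ | the densities of $X$ and of $\epsilon$ given $X=x$ |
| $q^\star(x)$ | $\pi(x)p_x(0)$, the joint density along the graph of $f^\star$ |
| $\mathcal E(f)$ | the excess risk $\mathcal R(f^\star)-\mathcal R(f)$ |
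| $p$ | the capacity exponent $d/s$ |
| $\bar\sigma$, $N$ | $\max\{\sigma,n^{-1/(1+p)}\}$ and $n\bar\sigma$ |
| $S_\sigma$, $V_\sigma$, $F_\sigma$ | the score, its local maximum, and its Poisson counterpart |

*Table 1: Notation.*

### 1.4 Structure of the Paper

Section 2 sets up the framework. Section 3 proves the upper and lower bounds for Hölder balls. Section 4 treats Hilbert balls and returns to the general picture of correntropy based regression. Section 5 concludes.

## 2. A Framework for Learning by Overfitting

### 2.1 Formulating the Problem

**Assumption 1.** For some $A\ge1$ and all $x\in\mathcal X$, $t\in\mathbb R$,
$$A^{-1}\le\pi(x)\le A,\qquad p_x(0)\le A,\qquad A^{-1}\min\{t^2,1\}\le p_x(0)-p_x(t)\le At^2.$$

The noise conditions follow from the boundedness, smoothness and (uniform) strong concavity assumptions of Feng, Fan, and Suykens. The condition on $\pi$ is additional. We assume neither unimodality nor any regularity of $p_x$ in $x$. Note that $A^{-2}\le q^\star\le A^2$ and
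$$\mathcal E(f)\asymp\int_{\mathcal X}\min\{(f-f^\star)^2,1\}\,dx.\tag{2.1}$$

The kernel $\phi:\mathbb R\to[0,1]$ is even, upper semicontinuous and nonincreasing on $[0,\infty)$, with $\phi(0)=1$ and $0<\int t^2\phi(t)\,dt<\infty$. Put $\phi_\sigma=\phi(\cdot/\sigma)$ and $\phi_0=\mathbf 1_{\{0\}}$, and define the **score**
$$S_\sigma(f)=\sum_{i=1}^n\phi_\sigma(y_i-f(x_i)).$$
Scores are upper semicontinuous on $C(\mathcal X)$, so maximizers over compact sets exist and can be selected measurably. Since $S_\sigma\downarrow S_0$, every limit point of (1.1) as $\sigma\downarrow0$ solves (1.2).

The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $A$, $\phi$ and the parameters of the hypothesis space. They never depend on $n$ or $\sigma$. Volumes $|Q|$ and norms $\|\cdot\|_2$ refer to Lebesgue measure.

### 2.2 The Hölder Ball and Its Tiles

Let $\{\psi_{jk}\}$, with levels $j\ge0$, be an orthogonal system in $L^2(\mathcal X)$ with the following properties.

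- **(W1)** $\|\psi_{jk}\|_\infty=1$, and $\psi_{jk}$ has Lipschitz constant $O(2^j)$.
- **(W2)** Supports of level $j$ have diameter $O(2^{-j})$, and each dyadic cube of side $2^{-j}$ meets $O(1)$ of them.
- **(W3)** For a fixed $j_0\ge0$, each dyadic cube $R$ of side $2^{-j}$ contains in its interior the support of a member $\psi_R$ of level $j+j_0$.

For $s,L>0$, put $b_j=L2^{-js}$ and
$$\mathcal H=\Big\{\sum_{j,k}\theta_{jk}\psi_{jk}:|\theta_{jk}|\le b_j\Big\}.\tag{2.2}$$
This is a compact subset of $C(\mathcal X)$. For sufficiently regular boundary-corrected Daubechies wavelets, it is a ball of the Hölder–Zygmund space of order $s$ in its wavelet norm (Giné and Nickl, 2016, Chapter 4). Until Section 4, $\mathcal H$ denotes (2.2).

**Lemma 1.** (a) *For each $J\ge0$ we have $\mathcal H=\bigcup_{g\in\mathcal G_J}(g+\mathcal U_J)$. Here $\mathcal G_J\subset\mathcal H$ lies in the span of the levels below $J$, and $\mathcal U_J\subset\mathcal H$ is a coordinate box with ranges $[-b_j,b_j]$ at all levels $j\ge J$. For a constant $C_1\ge1$,*
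$$\log\#\mathcal G_J\lesssim2^{Jd},\qquad\sup_{u\in\mathcal U_J}\|u\|_\infty\le\eta_J:=C_12^{-Js}.$$

(b) *For a dyadic cube $Q$ and $0<\varepsilon\le1$, the restriction of $\mathcal H$ to $Q$ has a uniform $\varepsilon$-net of log-cardinality $\lesssim|Q|\varepsilon^{-p}+\log^2(2/\varepsilon)$.*

**Proof.** For $j<J$, divide $[-b_j,b_j]$ into $\lceil2^{(J-j)(s+1)}\rceil$ equal intervals. Their half-length is at most $b_J2^{-(J-j)}$. Form $\mathcal G_J$ from their midpoints, and let $\mathcal U_J$ be the common centered tile. Part (a) follows from (W1), (W2) and $\sum_{j<J}2^{jd}(J-j)\lesssim2^{Jd}$.

For (b), take the least $J$ with $\eta_J\le\varepsilon$, and count only the coordinates whose supports meet $Q$. The log-cardinality is at most $C\sum_{j<J}(1+|Q|2^{jd})(J-j)$. ∎

The tiles are congruent and all lie inside $\mathcal H$. Hence every part of $\mathcal H$ has the same freedom to overfit.

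### 2.3 Measuring the Ability to Overfit

For a compact $\mathcal U\subset C(\mathcal X)$, let $V_\sigma(g,\mathcal U)=\max_{u\in\mathcal U}S_\sigma(g+u)$. For a bounded function $q\ge0$ on $\mathcal X$, let $\Pi_q$ be a Poisson process on $\mathcal X\times\mathbb R$ with intensity $nq(x)\,dx\,dt$. Define the **overfitting value**
$$F_\sigma(q,\mathcal U)=\mathbb E\max_{u\in\mathcal U}\sum_{(x,t)\in\Pi_q}\phi_\sigma(t-u(x)).$$
It takes the place of the generalization risk in our analysis. It is nondecreasing in $q$, and
$$F_\sigma(\theta q,\mathcal U)\le\theta F_\sigma(q,\mathcal U)\quad(\theta\ge1),\qquad F_0(q,r\mathcal U)=F_0(rq,\mathcal U)\quad(r>0).\tag{2.3}$$
For the inequality, retain each point of $\Pi_{\theta q}$ with probability $1/\theta$ and keep the same $u$. For the identity, rescale the vertical axis.

**Lemma 2.** *Let $\Pi$ be a Poisson process with intensity at most $\Lambda n$, or $n$ independent points with density at most $\Lambda$. Suppose that $\mathcal F$ has a uniform $\varepsilon$-net on $Q$ of size $e^H$, where $\varepsilon\ge\sigma$. Then*
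$$Z=\sup_{f\in\mathcal F}\sum_{(x,t)\in\Pi,\ x\in Q}\phi_\sigma(t-f(x))\quad\text{satisfies}\quad\mathbb EZ\le\log\mathbb Ee^Z\le H+C\Lambda n\varepsilon|Q|.$$

**Proof.** The function $\bar\phi(t)=\phi_\varepsilon((|t|-\varepsilon)_+)$ takes values in $[0,1]$ and has integral $O(\varepsilon)$. If $f'$ is a net point within $\varepsilon$ of $f$, then $\phi_\sigma(t-f(x))\le\bar\phi(t-f'(x))$. Since $e^u\le1+2u$ on $[0,1]$, the sum of these majorants has exponential moment at most $\exp(C\Lambda n\varepsilon|Q|)$. Sum over the net. ∎

We also use the concentration inequality for self-bounding functions (Boucheron, Lugosi, and Massart, 2013, Theorem 6.12) in the following form.

**Lemma 3.** *Let $Z=\sup_h\sum_ih(z_i)$, where the $z_i$ are independent and the functions $h$ take values in $[0,1]$. For every $\xi>0$,*
$$\mathbb P\big(|Z-\mathbb EZ|>\sqrt{2\xi\,\mathbb EZ}+\xi\big)\le2e^{-\xi}.$$

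## 3. A Learning Theory for All Small Bandwidths

### 3.1 Three Building Blocks

The argument compares the best scores of the tiles without computing any of them.

1. The expected best score of a tile is controlled by an overfitting value. The center of the tile enters only through the intensity.
2. Lowering the intensity lowers the overfitting value by a quantifiable amount.
3. The best scores concentrate, uniformly over tiles and bandwidths.

Assumption 1 is in force from now on.

### 3.2 Towards Comparing Tiles

For $g\in C(\mathcal X)$, put
$$w_g=\frac{\min\{(g-f^\star)^2,1\}}{2A^2}\le\frac{q^\star}2.$$

**Lemma 4.** *Suppose that $\sup_{\mathcal U}\|u\|_\infty\le\eta$, $\sigma\le\eta\le1$ and $n\ge4$. Write $F(q)=F_\sigma(q,\mathcal U)$ and $\Delta=(\eta^2+n^{-1/2})F(q^\star)+n\sigma^3$. Then*
$$(1-C\|g-f^\star\|_\infty^2)F(q^\star)-C\Delta\ \le\ \mathbb EV_\sigma(g,\mathcal U)\ \le\ F(q^\star-w_g)+C\Delta,$$
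*where $C$ depends only on $A$ and $\phi$.*

**Proof.** Let $v=g-f^\star$. The pair $(X,Y-g(X))$ has density $\mu(x,t)=\pi(x)p_x(t+v(x))$. Assumption 1 and the inequality $\min\{v^2,1\}\le2\min\{(t+v)^2,1\}+2t^2$ give
$$q^\star-2A^2(v^2+t^2)\le\mu\le q^\star-w_g+t^2.$$
With $e(t)=t^2\mathbf 1\{|t|>2\eta\}$, it follows that
$$\mu\le(1+C\eta^2)(q^\star-w_g)+e,\qquad(1-C\|v\|_\infty^2-C\eta^2)_+\,q^\star\le\mu+Ce.$$

Let $\Phi(\nu)$ be the expected best score over $\mathcal U$ for a Poisson process of intensity $n\nu(x,t)$. It is monotone and subadditive in $\nu$. On the support of $e$ we have $|t-u(x)|\ge|t|/2$, so
$$\Phi(Ce)\le Cn\int t^2\phi_\sigma(t/2)\,dt\lesssim n\sigma^3.$$
By (2.3), both asserted bounds hold with $\Phi(\mu)$ in place of $\mathbb EV_\sigma(g,\mathcal U)$.

Let $a_m$ be the expected best score for $m$ independent points with density $\mu$. Then $a_m$ is nondecreasing, and subsampling shows that $a_m/m$ is nonincreasing. Thus $|a_m-a_n|\le a_n|m-n|/n$. Averaging over a Poisson variable $m$ with mean $n$ gives $|\Phi(\mu)-a_n|\le a_n/\sqrt n$. For $n\ge4$ this is at most $2\Phi(\mu)/\sqrt n\lesssim\Delta$. ∎

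### 3.3 Towards Strict Monotonicity

Recall that $N=n\bar\sigma$. In particular, $n^{p/(1+p)}\le N\le n$ and $\bar\sigma^{-p}\le N$.

**Theorem 5.** *Let $f^\star\in\mathcal H$, $\sigma\in[0,1]$ and $\eta_J\ge N^{-1/(4+p)}$. Write $F(q)=F_\sigma(q,\mathcal U_J)$. For $n$ larger than a constant, $F(q^\star)\lesssim N$, and every $g\in\mathcal G_J$ satisfies*
$$F(q^\star)-F(q^\star-w_g)\ge cN\|g-f^\star\|_2^2-CN\eta_J^2.$$

**Proof.** The first claim follows from Lemmas 1(b) and 2 with $Q=\mathcal X$ and $\varepsilon=\bar\sigma$.

Put $v=g-f^\star$ and $w=w_g$. Since $\mathcal H$ is bounded, $w\gtrsim v^2$. Realize $\Pi_{q^\star}$ as the union of independent processes $\Pi=\Pi_{q^\star-w}$ and $\Pi'=\Pi_w$, and let $u\in\mathcal U_J$ be optimal for $\Pi$.

If $\sigma\ge n^{-1/(1+p)}$, the points of $\Pi'$ add $n\sigma\int\phi\int w\gtrsim N\|v\|_2^2$ to the expected score of $u$, which proves the claim. Assume therefore that $\sigma<n^{-1/(1+p)}$, so that $N^{-1/p}=N/n$. We will modify $u$ to pass through points of $\Pi'$.

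*Step 1: vacant cells.* Call the dyadic cubes $Q$ of side $2^{-J-\ell}$ *blocks*, where the constant $\ell$ is fixed in Step 3. The hypothesis on $J$ gives $N|Q|\gtrsim2^{-\ell d}N^{4/(4+p)}$, which grows like a power of $n$.

By Lemmas 1(b) and 2, there is a constant $C_0$, independent of $\ell$, with the following property. For large $n$, the points of $\Pi$ above $Q$ contribute more than $C_0N|Q|$ to the score of $u$ with probability at most $e^{-N|Q|}$. Hence, with probability at least $1/2$, no block contributes this much. Fix such a realization of $\Pi$.

Let $j$ be the least integer with $2^{jd}\ge4C_0N$. For large $n$ we have $j\ge J+\ell$. Call the dyadic cubes of side $2^{-j}$ *cells*. A cell is *vacant* if the points of $\Pi$ above it contribute at most $1/2$ to the score of $u$. A block $Q$ has at most $2C_0N|Q|$ nonvacant cells, so at least half of its cells are vacant.

*Step 2: catching new points.* For a vacant cell $R$, let $R'=\{x\in R:|\psi_R(x)|\ge1/2\}$. By (W1), $|R'|\ge2c_1|R|$ for a constant $c_1>0$ independent of $\ell$.

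Let the coefficient of $\psi_R$ in $u$ run through its full range $[-b,b]$, where $b=b_{j+j_0}\asymp N/n$. Above each $x\in R'$, the graph sweeps an interval of length at least $b$. The swept region contains a point of $\Pi'$ with probability at least
$$1-\exp\Big(-nb\int_{R'}w\Big)\gtrsim N\int_{R'}w,$$
since the exponent is bounded. When it does, choose the coefficient so that the graph passes through that point. This gains $1$ and loses at most $1/2$.

These changes have disjoint supports and keep the function in the box $\mathcal U_J$. The conditional expected gain is therefore at least $cN\int_Dv^2$, where $D$ is the union of the sets $R'$ over the vacant cells. Moreover, $|D\cap Q|\ge c_1|Q|$ for every block.

*Step 3: $D$ carries a fixed share of the error.* Let $g^\star$ be the center of a tile containing $f^\star$, and put $v_0=g-g^\star$. Then $\|v-v_0\|_\infty\le\eta_J$.

By (W1), $\|\psi_{ik}\|_2^2\gtrsim2^{-id}$. Together with (W1), (W2) and orthogonality, this shows that the level-$i$ component of $v_0$ has gradient of $L^2$ norm at most $C2^i\|v_0\|_2$. Summing over $i<J$ gives $\|\nabla v_0\|_2\lesssim2^J\|v_0\|_2$.

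Let $\bar v_0$ be the blockwise average of $v_0$. The Poincaré inequality gives $\|v_0-\bar v_0\|_2\lesssim2^{-\ell}\|v_0\|_2$. For a sufficiently large constant $\ell$,
$$\|v_0\mathbf 1_D\|_2\ge\sqrt{c_1}\,\|\bar v_0\|_2-\|v_0-\bar v_0\|_2\ge\tfrac12\sqrt{c_1}\,\|v_0\|_2.$$
Thus $\int_Dv^2\ge c\|v\|_2^2-C\eta_J^2$. Leave $u$ unchanged for the realizations of $\Pi$ excluded in Step 1, and take expectations. ∎

### 3.4 Towards the Convergence Rates

The next theorem is a calibration inequality for the empirical score. It covers approximate maximizers as well as exact ones.

**Theorem 6.** *Let $f^\star\in\mathcal H$, and let $n$ exceed a constant. With probability at least $1-1/n$, simultaneously for all $\sigma\in[0,1]$ and all $f\in\mathcal H$,*
$$\mathcal E(f)\asymp\|f-f^\star\|_2^2\ \lesssim\ \sigma^2+(n\bar\sigma)^{-\frac2{4+p}}+\frac{\max_{\mathcal H}S_\sigma-S_\sigma(f)}{n\bar\sigma}.$$

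**Proof.** Fix $J$, $g\in\mathcal G_J$ and an integer $0\le k\le n$. Write $V_\sigma=V_\sigma(g,\mathcal U_J)$ and $I=\{\sigma:k\le\mathbb EV_\sigma<k+1\}$. Since $V_\sigma$ is nondecreasing in $\sigma$, its supremum and infimum over $I$ are monotone limits along deterministic sequences. By Lemma 3, outside an event of probability $4e^{-\xi}$,
$$\sup_{\sigma\in I}|V_\sigma-\mathbb EV_\sigma|\le1+\sqrt{2\xi(k+1)}+\xi.$$
Take $\xi=\xi_J=C(2^{Jd}+\log n)$ with $C$ large, and sum over $J$, $g$ and $k$. With probability at least $1-1/n$,
$$|V_\sigma-\mathbb EV_\sigma|\lesssim\sqrt{\xi_J\,\mathbb EV_\sigma}+\xi_J\quad\text{for all }J,\ g\in\mathcal G_J,\ \sigma\in[0,1].\tag{3.1}$$

Now fix $\sigma$ and put $\rho=\max\{\sigma,N^{-1/(4+p)}\}$. If $\rho\ge2^{-s}$, the claim follows from the boundedness of $\mathcal H$. Otherwise take the largest $J$ with $\eta:=\eta_J\ge\rho$, so that $\eta\le2^s\rho\le1$. We then have
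$$\xi_J\lesssim N^{p/(4+p)}\le N\eta^4,\qquad n^{-1/2}\le\eta^2,\qquad n\sigma^3\le N\eta^2.$$
By Lemma 4 and Theorem 5, $\Delta\lesssim N\eta^2$ and $\mathbb EV_\sigma\lesssim N$. Hence the right side of (3.1) is $O(N\eta^2)$.

Let $f\in g+\mathcal U_J$ and $f^\star\in g^\star+\mathcal U_J$. The same two results yield
$$S_\sigma(f)\le V_\sigma(g,\mathcal U_J)\le F(q^\star)-cN\|g-f^\star\|_2^2+CN\eta^2,$$
$$\max_{\mathcal H}S_\sigma\ge V_\sigma(g^\star,\mathcal U_J)\ge F(q^\star)-CN\eta^2.$$
On subtracting, the unknown value $F(q^\star)$ cancels. The theorem follows from $\|f-g\|_\infty\le\eta$ and (2.1). ∎

**Corollary 7.** *On the event of Theorem 6, for any bandwidth $\hat\sigma\in[0,1]$, possibly chosen from the data, every maximizer satisfies*
$$\|f_{\mathbf z,\hat\sigma}-f^\star\|_2^2\lesssim\hat\sigma^2+n^{-\frac2{5+p+4/p}}.$$
*In particular, every solution of (1.2) has squared error $O(n^{-2/(5+p+4/p)})$.*

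**Proof.** Use $n\bar\sigma\ge n^{p/(1+p)}$ and $(1+p)(4+p)/p=5+p+4/p$. ∎

### 3.5 Towards a Lower Bound

At $\sigma=0$ the estimator is determined by the points it passes through, and there are only $O(N)$ of them. This limits its accuracy. Here ties are broken by the lexicographic order of the coefficients, although the proof uses only that the order is fixed.

**Theorem 8.** *Let $\sigma=0$, or let $\sigma\in(0,1]$ and $\phi$ have compact support. For a sufficiently large absolute constant $A$ and all large $n$,*
$$\sup\mathbb E\|f_{\mathbf z,\sigma}-f^\star\|_2^2\gtrsim(n\bar\sigma)^{-\frac2{2+p}},$$
*where the supremum is over distributions satisfying Assumption 1 with $f^\star\in\mathcal H$. At $\sigma=0$ the right side is $n^{-2/(3+p+2/p)}$. For an arbitrary estimator, the supremum is $\gtrsim n^{-2/(5+p)}$.*

**Proof.** *The distributions.* Let $\gamma$ be the standard normal density. Let $\chi$ be smooth, odd and supported in $[-2,2]$, with $\chi(t)=t$ on $[-1,1]$. For $\delta\le1/4$ and $|m|\le c_0\delta$, set
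$$\gamma_m(y)=\gamma(y)-\gamma'(m)\,\delta\,\chi(y/\delta).$$
This function integrates to one, satisfies $\gamma_m'(m)=0$, and equals $\gamma$ outside $[-1/2,1/2]$. For a small absolute constant $c_0$, its second derivative is uniformly bounded and is at most $-1/5$ on $[-1/2,1/2]$. Hence $\gamma_m(m+\cdot)$ satisfies the noise conditions of Assumption 1 with an absolute constant. Also $|\gamma_m(y)-\gamma(y)|\lesssim\delta^2\mathbf 1\{|y|\le2\delta\}$.

Let $Q$ range over the dyadic cubes of side $2^{-J}$. Put $b=b_{J+j_0}$ and $\delta=b/c_0$, so that $|Q|\asymp\delta^p$. For signs $\omega=(\omega_Q)$, let $f_\omega=b\sum_Q\omega_Q\psi_Q\in\mathcal H$, and consider the joint density $\gamma_{f_\omega(x)}(y)$.

Let $P_0,P_1$ be two of these densities whose signs differ only at $Q$. Their mixtures $P_\alpha=(1-\alpha)P_0+\alpha P_1$ satisfy
$$|P_1-P_0|\lesssim\delta^2\,\mathbf 1\{x\in Q\}\,P_\alpha.\tag{3.2}$$

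*Stability.* Write $\hat f=f_{\mathbf z,\sigma}$, and let $\hat f_{-i}$ be the estimator computed without observation $i$. Suppose that $\phi_\sigma(y_i-\hat f(x_i))=0$. Then $\hat f$ maximizes the reduced score, and every maximizer of the reduced score maximizes the full score. Since the order is fixed, $\hat f_{-i}=\hat f$.

For a Borel set $D\subset\mathcal H$, differentiation of the product measure gives
$$\frac d{d\alpha}P_\alpha^n(\hat f\in D)=\sum_{i=1}^n\mathbb E_\alpha\Big[\big(\mathbf 1_D(\hat f)-\mathbf 1_D(\hat f_{-i})\big)\frac{P_1-P_0}{P_\alpha}(x_i,y_i)\Big].$$
The subtracted terms have mean zero by independence. By (3.2), the absolute value of the derivative is at most
$$C\delta^2\,\mathbb E_\alpha\#\{i:x_i\in Q,\ \phi_\sigma(y_i-\hat f(x_i))>0\}\lesssim\delta^2\big(N|Q|+\log^2n\big).$$
The last step uses Lemmas 1(b) and 2 with $\varepsilon=\bar\sigma$. When $\sigma>0$, apply them with the indicator of the support of $\phi$ as the kernel.

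Choose $J$ so that $\delta$ is comparable to a sufficiently small multiple of $N^{-1/(2+p)}$. The laws of $\hat f$ under $P_0^n$ and $P_1^n$ are then within $1/2$ in total variation.

*Conclusion.* For uniformly random $\omega$, the sign of $\langle\hat f,\psi_Q\rangle$ differs from $\omega_Q$ with probability at least $1/4$. By Bessel's inequality, the average risk is at least $\frac14b^2\sum_Q\|\psi_Q\|_2^2\gtrsim\delta^2$.

For an arbitrary estimator, the routine bound $\mathrm{KL}(P_0^n,P_1^n)\lesssim n\delta^5|Q|$ and Pinsker's inequality give the same conclusion with $\delta\asymp n^{-1/(5+p)}$. ∎

### 3.6 Some Remarks

Taking $\sigma=n^{-1/(5+p)}$ in Theorem 6 shows that the benchmark $n^{-2/(5+p)}$ is the minimax rate here. At $\sigma=0$, the exponent of the worst-case risk lies between
$$\frac2{5+p+4/p}\qquad\text{and}\qquad\min\Big\{\frac2{5+p},\ \frac2{3+p+2/p}\Big\}.$$
Their ratio is at most $(4+p)/(2+p)<2$. For rich classes, little is lost by discarding the bandwidth. When $s=1$ and $d=10$, the guaranteed exponent is $2/15.4$, while the minimax exponent is $2/15$.

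For $p<1$, the loss is provably polynomial, and more smoothness can do harm. When $d=1$, the squared error is $O(n^{-1/5})$ for $s=1$. For the smaller ball with $s=4$, its worst-case value is at least of order $n^{-8/45}$.

## 4. Correntropy Based Regression at the End of Its Path

### 4.1 Balls in Reproducing Kernel Hilbert Spaces

Let $\mathcal K$ be a Mercer kernel whose Hilbert space is the Sobolev space $H^s(\mathcal X)$ with an equivalent norm, where $s>d/2$. Matérn kernels are examples. In this subsection,
$$\mathcal H=\{f:\|f\|_{\mathcal K}\le B\},\qquad\sigma=0,$$
and $c,C$ depend only on $A$ and $\mathcal K$.

We use two facts. First, the unit ball is compact in $C(\mathcal X)$ and has uniform $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-p})$ (Birman and Solomjak, 1967). Second, fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $(-\frac32,\frac32)^d$. For cubes $R$ of side $h\le1$ and center $x_R$, put $\varphi_R=\varphi((\cdot-x_R)/h)$. If these functions have disjoint supports, then
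$$\Big\|\sum_Rt_R\varphi_R\Big\|_{\mathcal K}^2\lesssim h^{d-2s}\sum_Rt_R^2.\tag{4.1}$$
This follows by scaling for integer $s$, and by interpolation otherwise.

Define
$$\mathcal W_\tau=\{u:\|u\|_{\mathcal K}\le1,\ \|u\|_\infty\le\tau\},\qquad G_\tau(q)=F_0(q,\mathcal W_\tau),\qquad N_r=(nr)^{p/(1+p)}.$$

**Lemma 9.** *Fix $r,\tau>0$ and a function $0\le w\le q^\star/2$ with $\int w>0$. Put $\zeta=\int w/\|w\|_\infty$. For all sufficiently large $n$,*
$$G_\tau(rq^\star)\le CN_r,\qquad G_\tau(rq^\star)-G_\tau(r(q^\star-w))\ge c\,\zeta^{\frac1p-\frac12}N_r\int w.$$

**Proof.** Replacing the Poisson parameter $n$ by $nr$ reduces the claim to $r=1$. Write $N=N_1$ and $a=N/n=N^{-1/p}$. Lemma 2 with $\varepsilon=a$ gives $G_\tau(q^\star)\le C_2N$.

Let $\Pi=\Pi_{q^\star-w}$ and $\Pi'=\Pi_w$ be independent, and let $u\in\mathcal W_\tau$ be optimal for $\Pi$. With probability at least $1/2$, its graph contains at most $2C_2N$ points of $\Pi$. Fix such a realization.

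Partition $\mathcal X$ into cells of side $h$, where $h^d\asymp\zeta/N$ and $3^d\cdot2C_2Nh^d\le\zeta/2$. Call a cell *vacant* if no fitted point lies above it or above a neighboring cell. The other cells have total volume at most $\zeta/2$, so the vacant cells carry at least half of $\int w$. Retain the vacant cells in one residue class of the grid modulo $3$, chosen so that they carry at least $3^{-d}\int w/2$. Their functions $\varphi_R$ have disjoint supports and vanish at the fitted points.

Put $\theta=c_0\zeta^{1/p-1/2}\le1$, with $c_0$ to be chosen. A retained cell $R$ is *successful* if $\Pi'$ has a point $(x,u(x)+t_R)$ with $x\in R$ and $|t_R|\le\theta a$. Given $\Pi$, these events are independent, with probabilities
$$1-\exp\Big(-2\theta N\int_Rw\Big)\gtrsim\theta N\int_Rw.$$
For large $n$, with probability at least $1/2$ there are at least $k=\lceil c_3\theta N\int w\rceil$ successful cells. The constant $c_3$ does not depend on $c_0$.

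Choose one such point uniformly in each of the first $k$ successful cells, and put $u'=\sum t_R\varphi_R$. Then $u+u'$ passes through the old fitted points and through $k$ new ones. By (4.1),
$$\|u'\|_{\mathcal K}^2\lesssim(\zeta/N)^{1-2/p}\,k\,\theta^2a^2=c_0^2k/N.$$
The conditional law of $u'$ is symmetric, so $\langle u,u'\rangle_{\mathcal K}\le0$ with conditional probability at least $1/2$. In that case $\|u+u'\|_{\mathcal K}\le\lambda:=1+Cc_0^2k/N$. Also $\|u+u'\|_\infty\le\tau+a\le\lambda\tau$ for large $n$, because $a\to0$ while $k/N$ is bounded below.

Thus, with probability at least $1/8$, some member of $\lambda\mathcal W_\tau$ gains $k$ points. Otherwise keep $u$. By (2.3),
$$G_\tau(q^\star-w)+k/8\le G_\tau(\lambda q^\star)\le\lambda G_\tau(q^\star)\le G_\tau(q^\star)+CC_2c_0^2k.$$
Choose $c_0$ so that $CC_2c_0^2\le1/16$. ∎

In a Hilbert ball, the signal and the overfitting draw on the same norm budget. Shrinking the signal by a fraction $t$ frees budget of order $t$, but costs only order $t^2$ in density. This produces a lasting bias.

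**Theorem 10.** *Fix $B>0$ and $f^\star\in\mathcal H$, and put $\beta=\|f^\star\|_{\mathcal K}/B$.*

(a) *If $f^\star\ne0$, there is $c_\star>0$ such that, with probability tending to one, every solution of (1.2) satisfies $\mathcal E(f_{\mathbf z,0})\ge c_\star$.*

(b) *For each $\varepsilon>0$, with probability tending to one, every solution satisfies $\mathcal E(f_{\mathbf z,0})\le C\beta^{4p/(2+p)}+\varepsilon$.*

**Proof.** Let $\kappa(\tau)=\sup_{u\in\mathcal W_\tau}|\langle u,f^\star\rangle_{\mathcal K}|$. Approximating $f^\star$ by finite combinations of the functions $\mathcal K(x,\cdot)$ shows that $\kappa(\tau)\to0$ as $\tau\to0$.

Fix $g$, $r$ and $\tau$ with $r\tau\le1$. By (2.3) and Lemmas 3, 4 and 9, with probability tending to one,
$$G_\tau(rq^\star)-C\big(\|g-f^\star\|_\infty^2+r^2\tau^2\big)N_r\ \le\ V_0(g,r\mathcal W_\tau)\ \le\ G_\tau(r(q^\star-w_g))+Cr^2\tau^2N_r.\tag{4.2}$$

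(a) For $0<t<1$, put $g=(1-t)f^\star$ and $r_i^2=B^2(1-\beta^2+it\beta^2/2)$ for $i=1,2$. Then $r_1/r_2\le1-t\beta^2/4$. For $u\in r_2\mathcal W_\tau$,
$$\|g+u\|_{\mathcal K}^2\le B^2\big(1-t(1-t)\beta^2\big)+2B\kappa(\tau).$$
So $g+r_2\mathcal W_\tau\subset\mathcal H$ for small $\tau$, and (4.2) gives
$$\max_{\mathcal H}S_0\ge G_\tau(r_2q^\star)-C\big(t^2\|f^\star\|_\infty^2+B^2\tau^2\big)N_{r_2}.\tag{4.3}$$

Now let $f\in\mathcal H$ satisfy $\|f-f^\star\|_\infty\le r_1\tau$. Then $u=f-f^\star\in2B\mathcal W_\tau$, and for small $\tau$,
$$\|u\|_{\mathcal K}^2=\|f\|_{\mathcal K}^2-\|f^\star\|_{\mathcal K}^2-2\langle u,f^\star\rangle_{\mathcal K}\le B^2(1-\beta^2)+4B\kappa(\tau)\le r_1^2.$$
All such $f$ therefore lie in $f^\star+r_1\mathcal W_\tau$. Apply (4.2) to this set, and then Lemma 9 with radius $r_2$ and $w=t\beta^2q^\star/4$, for which $\zeta\ge A^{-4}$. This gives
$$S_0(f)\le G_\tau(r_2q^\star)-\big(ct\beta^2-CB^2\tau^2\big)N_{r_2}.\tag{4.4}$$
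Choose $t$ small and then $\tau$ small, so that the right side of (4.4) is below that of (4.3). No maximizer is then within uniform distance $r_1\tau$ of $f^\star$. Compactness of $\mathcal H$ and (2.1) prove (a).

(b) Since $\mathcal E\le A$, we may assume $\beta\le1/2$. Put $r=(1+\tau)B$.

Finitely many sets $g+r\mathcal W_\tau$ cover $\mathcal H$. To see this, project onto the span of the functions $\mathcal K(x,\cdot)$ with $x$ in a fine finite grid. For $f\in\mathcal H$, the remainder has norm at most $B$ and vanishes on the grid. By equicontinuity its uniform norm is at most $\tau B/2$. A sufficiently fine finite net of the projections now provides the centers $g$.

Write $o_\tau(1)$ for deterministic terms that vanish as $\tau\to0$. If $r'^2=B^2(1-\beta^2)-2B\kappa(\tau)$, then $f^\star+r'\mathcal W_\tau\subset\mathcal H$ and $r'/r\ge1-\beta^2-o_\tau(1)$. By (4.2), (2.3) and the first bound of Lemma 9,
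$$\max_{\mathcal H}S_0\ge G_\tau(rq^\star)-C\big(\beta^2+o_\tau(1)\big)N_r.$$
For each center $g$, apply (4.2) and Lemma 9, noting that $\zeta\ge\int w_g$. This gives
$$V_0(g,r\mathcal W_\tau)\le G_\tau(rq^\star)-c\Big(\int w_g\Big)^{\frac1p+\frac12}N_r+o_\tau(1)N_r.$$
If $g+r\mathcal W_\tau$ contains a maximizer, it follows that $\int w_g\lesssim(\beta^2+o_\tau(1))^{2p/(2+p)}$. By (2.1), that maximizer has excess risk at most $C(\int w_g+r^2\tau^2)$. Take $\tau$ sufficiently small. ∎

### 4.2 Extending the General Picture

Table 2 adds the new regimes to the three described by Feng, Fan, and Suykens. The first three rows are theirs and hold under their respective noise conditions.

| bandwidth | what (1.1) learns |
|---|---|
| $\sigma\to\infty$ | the conditional mean |
| $\sigma$ fixed | the conditional mean or median, for suitable symmetric noise |
| $\sigma\to0$ slowly | the conditional mode |
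| $0\le\sigma\le n^{-1/(1+p)}$, Hölder ball | the conditional mode, at a polynomial rate |
| $\sigma=0$, Sobolev Hilbert ball | the conditional mode, up to an error that persists unless $f^\star=0$ and vanishes as $B\to\infty$ |

*Table 2: Regimes of correntropy based regression.*

A ball of $H^s$ is contained in a Hölder ball of order $s-d/2$. At zero bandwidth, therefore, enlarging the hypothesis space can turn an inconsistent estimator into a consistent one.

## 5. Conclusions

Over a Hölder ball, a function passing through the largest number of observations estimates the conditional mode at a polynomial rate. The reason is that all parts of the ball can overfit equally well, so only the density of the data separates them. A Hilbert ball lacks this property, and the same estimator is biased there.

The exact exponent at $\sigma=0$ remains undetermined between the bounds of Section 3.6. The proof of Theorem 6 uses the wavelet norm and makes no claim for balls of other equivalent norms. Our results are statistical, and we have not addressed the computation of (1.2).
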